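# Decentralized Differentially Private Learning with the Optimal Number of Global Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized private learning, a node can keep improving a secret local model, or it can spend communication and privacy to update a public global model. Jin, He and Dai let a learned, data-dependent controller make this choice. This work determines what the best possible controller can achieve. Consider $M$ nodes with $m$ samples each, convex $L$-Lipschitz losses on a $d$-dimensional domain of diameter $R$, and local risks that differ from the global risk by $\zeta$-Lipschitz functions. With $T$ global updates and $K=\min\{T,M\}$, the minimax excess empirical risk under $(\epsilon,\delta)$-differential privacy is, in high dimension, of order

$$R\cdot\min\Big\{\zeta,\ \frac{\zeta\sqrt K}{T}+\frac{L\sqrt d}{\epsilon m\sqrt K}\Big\},$$

up to a factor $\sqrt{\ln(1/\delta)}$ in the last term. The strongly convex case is settled as well. The lower bound allows messages of any length, unlimited computation, and nodes that signal through silence at no cost. The upper bound uses a schedule that ignores the data, so in the worst case a learned controller cannot improve this rate.

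## I. Introduction

Hospitals, banks and personal devices often hold too few samples to train a good model alone, and cannot pool them because they are sensitive. Decentralized learning lets such nodes exchange models instead of data, and differential privacy [2] limits what the exchanged models reveal. The two kinds of work that a node can do then have very different prices. Local training is noiseless and needs no communication. Every update of the shared model must be transmitted, and it uses up part of the privacy budget.

Jin, He and Dai [1] build an algorithm around this asymmetry. Each node keeps a local model next to the global one, and a deep-Q network decides from the node's private state which of the two to update. Their experiments show a clear gain over always updating the global model. Data-dependent triggers are also used to save communication without privacy [3]. However, [1] does not ask how many global updates the best controller needs, or whether looking at the data can reduce that number.

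Existing results do not answer this question. Optimal risks without a trusted server are studied in [4], [5]. For nonsmooth convex losses, the accelerated method of [5] reaches the optimal population risk $\alpha$ in $\tilde O(1/\alpha)$ rounds in which every node speaks, that is, with $\tilde O(M/\alpha)$ updates. Private variance reduction appears in [6] for other loss classes. Without privacy, Woodworth and Srebro [7] show that about $\sqrt M/\alpha$ gradient or proximal queries are necessary and sufficient for small $\alpha$, and [8] obtains a $\sqrt M$ dependence with noisy gradients.

Oracle lower bounds such as [7], [9], [10] do not apply to a node that may send an arbitrary function of its dataset. Indeed, without privacy one message per node solves the problem exactly. For unrestricted private messages, lower bounds are known for one round of convex optimization [11] and for pointer chasing with sequential interaction [12]. A rigorous communication lower bound is left open in [5].

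In this work, the trade-off between risk and global updates is characterized for every budget $T$. For arbitrarily heterogeneous data and small $\alpha$ above the privacy limit, $\Theta(\sqrt M/\alpha)$ updates are necessary and sufficient for excess empirical risk $\alpha$. This is a factor $\sqrt M$ below accelerated methods with full participation. The main contribution is the lower bound. It shows that privacy forces any protocol to behave as if it had read only a small part of each node's data, and that silence offers no way around this.

Section II collects the tools, and Section III defines the class of protocols. Section IV gives the algorithm and the matching lower bound, and Section V discusses their consequences. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Notations

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

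### A. Empirical Risk and Local Models

Let $\mathcal W\subset\mathbb R^d$ be a compact convex set with nonempty interior and diameter $R$. We identify a sample with its loss function, which is convex and $L$-Lipschitz on $\mathcal W$. There are $M\ge2$ nodes with $m$ samples each, and $n=Mm$. Let $F_i$ be the average loss at node $i$, let $F=\frac1M\sum_iF_i$, and let $w^*$ minimize $F$ on $\mathcal W$.

**Definition 1.** A dataset has *heterogeneity* at most $\zeta$ if $F_i-F$ is $\zeta$-Lipschitz on $\mathcal W$ for every $i$.

Every dataset has heterogeneity at most $2L$. For $\lambda>0$ and $x\in\mathbb R^d$, define the Moreau envelope

$$G_i(x)=\min_{w\in\mathcal W}\Big\{F_i(w)+\frac{\|w-x\|^2}{2\lambda}\Big\}.$$

Its minimizer $P_i(x)$ is the local model that node $i$ trains around $x$. It is standard that $G_i$ is convex and $1/\lambda$-smooth on $\mathbb R^d$, with $\nabla G_i(x)=(x-P_i(x))/\lambda$. Let $G=\frac1M\sum_iG_i$, and let $F^\lambda$ and $P$ be the envelope and minimizer associated with $F$.

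**Lemma 1.** Replacing one sample changes $\nabla G_i(x)$ by at most $2L/m$. If the heterogeneity is at most $\zeta$, then $\|\nabla G_i-\nabla F^\lambda\|\le\zeta$ and $F^\lambda\le G+\lambda\zeta^2/2$.

*Proof.* If two $1/\lambda$-strongly convex functions differ by an $\ell$-Lipschitz function, their minimizers are within distance $\lambda\ell$. This gives the first two claims. For the third, put $t=\|P_i(x)-P(x)\|$. Then

$$G_i(x)\ge F^\lambda(x)+\frac{t^2}{2\lambda}+(F_i-F)(P(x))-\zeta t .$$

Minimize the right side over $t$ and average over $i$. ∎

### B. Differential Privacy

**Definition 2.** A randomized map $A$ is $(\epsilon,\delta)$-differentially private if $\Pr[A(S)\in E]\le e^\epsilon\Pr[A(S')\in E]+\delta$ for every event $E$, whenever $S'$ is obtained from $S$ by replacing one sample. It is $\rho$-zCDP if, for all such pairs and all $a>1$, the order-$a$ Rényi divergence between $A(S)$ and $A(S')$ is at most $a\rho$.

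**Lemma 2** ([13]). Adding $\mathcal N(0,\sigma^2I)$ to a query of $L_2$-sensitivity $\ell$ is $\ell^2/(2\sigma^2)$-zCDP. The parameters $\rho$ add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

**Lemma 3** ([14, Corollary 4.3], [15]). Let $\phi$ be $1/\lambda$-strongly convex on $\mathcal W$, and let $w$ have density proportional to $\exp(-\phi/(\lambda\sigma^2))$ on $\mathcal W$. Then $\mathbb E\phi(w)\le\min\phi+\lambda\sigma^2d$. If $\phi'$ is also $1/\lambda$-strongly convex and $\phi-\phi'$ is $\ell$-Lipschitz, the order-$a$ Rényi divergence between the two densities is at most $a\ell^2/(2\sigma^2)$.

## III. Problem Formulation

A *protocol* runs for an arbitrary finite number $H$ of time slots. Let $\Pi_0$ be the public randomness. In slot $t$, node $i$ computes an action $Y_{i,t}$ from its samples, its private coins and $\Pi_{t-1}$. The action is either *Local*, meaning silence, or *Global*, meaning that it publishes a message of any length. The transcript is $\Pi_t=(\Pi_{t-1},Y_{1,t},\dots,Y_{M,t})$. All maps are measurable maps between standard Borel spaces.

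The protocol has *budget* $T$, a positive integer, if on every dataset the expected total number of Global actions is at most $T$. Local actions are free. We write $K=\min\{T,M\}$.

The protocol is *private* if $\Pi_H$ is $(\epsilon,\delta)$-differentially private. This covers the update times, which are also broadcast in [1]. The requirement is needed, since a single update time could otherwise encode a whole dataset.

At the end, a designated node, say node 1, computes a model $\hat w\in\mathcal W$ from $\Pi_H$, its own samples and its coins. This model need not be private, so it may be any combination of local and global models. Its *excess risk* is $\mathbb EF(\hat w)-F(w^*)$.

We will use the following form of the standard rectangle property.

**Lemma 4.** Let $\mathcal A$ be a set of nodes, and let $Y_{\mathcal A,t}$ denote their actions in slot $t$. Suppose that $X$ determines their samples and coins, that $Z$ determines $\Pi_0$ and the samples and coins of all other nodes, and that $X$ and $Z$ are independent. Then $X$ and $Z$ are conditionally independent given $(\Pi_{t-1},Y_{\mathcal A,t})$, and also given $\Pi_t$.

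*Proof.* Reveal $\Pi_0$, and then in each slot reveal the actions of $\mathcal A$ before the others. Given what has been revealed so far, each new item is a function of $X$ alone or of $Z$ alone. Conditioning on it therefore preserves independence. ∎

## IV. Private Learning with the Optimal Number of Global Updates

### A. A Data-Independent Schedule

In Algorithm 1, a node trains its local model without noise and publishes a noisy version of it. The published models drive an accelerated variance-reduced iteration of the type in [16], [17]. Running such an iteration on Moreau envelopes is the idea of [7]. A node's noise grows with the number of its updates, in the spirit of [18]. All iterates are functions of the transcript, so no server is needed.

---

**Algorithm 1** Decentralized Private Learning with $T$ Global Updates

**Require:** $w_0\in\mathcal W$, budget $T\ge2$, and parameters $\Lambda,\sigma>0$. Set $K_0=\min\{T-1,M\}$, $k=\lfloor T/(4M)\rfloor$, $\bar k=\max\{k,1\}$ and $\lambda=\Lambda/(K\bar k^2)$.

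**Update$(i,x)$:** if this is its $r$-th update, node $i$ publishes $(x-P_i(x))/\lambda$ plus fresh noise $\mathcal N\big(0,\sigma^2(\bar k+r)^2\bar k^{-1}I\big)$.

1. Set $z=w_0$. Repeat $K_0$ times: draw $i$ uniformly from $[M]$ and set $z\leftarrow z-\frac\lambda8\,\mathrm{Update}(i,z)$. Let $x_0$ be the average of the $K_0$ new values of $z$.
2. Reset $z=w_0$. For $s=1,\dots,k$, with $\theta_s=\frac2{s+3}$ and $\eta_s=\frac{\lambda(s+2)}{16}$:
   - Obtain $h_i=\mathrm{Update}(i,x_{s-1})$ from every node, and let $\bar h$ be their average.
   - Repeat $M$ times: draw $i$ uniformly, set $y=\theta_sz+(1-\theta_s)x_{s-1}$, and set $z\leftarrow z-\eta_s(\mathrm{Update}(i,y)-h_i+\bar h)$.
   - Let $x_s$ be the average of $\theta_sz+(1-\theta_s)x_{s-1}$ over the $M$ new values of $z$.
3. Node 1 publishes $\hat w$, drawn as in Lemma 3 with $\phi(w)=F_1(w)+\|w-x_k\|^2/(2\lambda)$.

---

The algorithm makes $K_0+2kM+1\le T$ updates. In this subsection, let $\epsilon\le1$ and $\delta\le1/e$, and define

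$$\sigma=\frac{6L\sqrt{\ln(1/\delta)}}{\epsilon m},\qquad \nu=\sigma\sqrt d,\qquad \Phi=\frac{\zeta\sqrt K}{T}+\frac{\nu}{\sqrt K}.$$

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-differentially private, whatever the heterogeneity.

*Proof.* Fix the schedule, which does not depend on the data. Given the past transcript, only the owner of the replaced sample acts differently. Since $\sum_{r\ge1}\bar k/(\bar k+r)^2\le1$, Lemmas 1 and 2 show that its calls to Update are together $2L^2/(m\sigma)^2$-zCDP. By Lemma 3, step 3 costs at most the same amount. The total is $\rho=\epsilon^2/(9\ln(1/\delta))$, and Lemma 2 gives the claim. ∎

**Theorem 2.** If the heterogeneity is at most $\zeta$, then for every $\Lambda>0$ the output of Algorithm 1 satisfies

$$\mathbb EF(\hat w)-F(w^*)\le C\Big(\frac{\|w_0-w^*\|^2}{\Lambda}+\Lambda\Phi^2\Big).\tag{1}$$

In particular, $\Lambda=R/\Phi$ gives excess risk $O(R\Phi)$.

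*Proof.* See Appendix A. ∎

**Theorem 3.** If in addition all losses are $\gamma$-strongly convex, a restarted version of Algorithm 1 is $(\epsilon,\delta)$-differentially private, makes at most $T$ updates, and has excess risk $O(\Phi^2/\gamma)$.

*Proof.* See Appendix B. ∎

**Remark 1.** Node 1 can also ignore the network. The minimizer $w_1$ of $F_1$ satisfies $F(w_1)-F(w^*)\le\zeta\|w_1-w^*\|$. This is at most $\zeta R$, and at most $2\zeta^2/\gamma$ in the strongly convex case. Hence the risks $O(R\min\{\zeta,\Phi\})$ and $O(\min\{\zeta,\Phi\}^2/\gamma)$ are achievable for every $T\ge1$.

### B. A Lower Bound for Every Controller

The next two lemmas match the two terms of $\Phi$. In both, $0<\zeta\le L$ and $\mathcal W$ is the centered ball of diameter $R$.

**Lemma 5.** Let $\epsilon\ge0$, $\delta\le1/(32n)$ and $d\ge C(T^3/K^2)\ln(nT(2+\epsilon))$. Every private protocol with budget $T$ has excess risk at least $cR\zeta\sqrt K/T$ on some dataset of heterogeneity at most $\zeta$.

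*Proof.* See Appendix C. ∎

The proof pairs up groups of nodes and gives each pair a chain of constraints, as in [7]. A node could publish a plain chain privately, so we hide the chain among many decoys by pointer chasing [19], [12]. If all samples of a node were equal, approximate privacy would still let it release all the decoys at once. We prevent this by erasing constraints in the nested pattern of the Boneh–Shaw code [20]; the use of such codes against differential privacy is due to [21]. The new step is a notion of *exposure*, which bounds how many constraints a private transcript can reveal and which accounts for silence.

**Lemma 6.** Let $0<\epsilon\le1$, $\delta\le1/n^2$, $n\ge10^4$ and $d\ge10^4K$. Every private protocol with budget $T$ has excess risk at least $cR\min\{\zeta,L\sqrt d/(\epsilon m\sqrt K)\}$ on some dataset of heterogeneity at most $\zeta$.

*Proof.* See Appendix D. ∎

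This proof applies the fingerprinting argument of [22] node by node; see [23] for a related use. The new step shows that a node which rarely speaks conveys little by staying silent. This is what puts $K$, rather than $M$, in the bound.

**Theorem 4.** Let $0<\epsilon\le1$, $\delta\le1/n^2$, $n\ge10^4$, $0<\zeta\le L$ and $d\ge C(T^3/K^2)\ln(nT)$. Define

$$\Psi=\min\Big\{\zeta,\ \frac{\zeta\sqrt K}{T}+\frac{L\sqrt d}{\epsilon m\sqrt K}\Big\}.$$

Over datasets of heterogeneity at most $\zeta$, every private protocol with budget $T$ has worst-case excess risk

- (a) at least $cR\Psi$ for convex losses on the ball of diameter $R$;
- (b) at least $c\Psi^2/\gamma$ for $\gamma$-strongly convex losses on a suitable ball.

*Proof.* Part (a) follows from Lemmas 5 and 6. Call its constant $c_1$, and assume $c_1\le1/4$. The proofs of both lemmas use only $L/2$-Lipschitz losses.

For (b), take $R=4c_1\Psi/\gamma$ and add $\frac\gamma2\|w\|^2$ to every loss. The new losses are $\gamma$-strongly convex and $L$-Lipschitz, and the heterogeneity is unchanged. A protocol for the new losses gives one for the old losses, and the two excess risks differ by at most $\gamma R^2/8=c_1R\Psi/2$. The risk on the new losses is therefore at least $c_1R\Psi/2=2c_1^2\Psi^2/\gamma$. ∎

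**Remark 2.** The value $\delta=1/n^2$ is the one used in [1]. The dimension condition in Lemma 5 grows only logarithmically with $n$ and $\epsilon$. Thus neither very large local datasets nor very weak privacy removes the term $\zeta\sqrt K/T$. Without any privacy requirement, $M$ updates give zero excess risk.

## V. Discussion of the Results

This section considers convex losses under the assumptions of Theorem 4, and ignores the factor $\sqrt{\ln(1/\delta)}$.

### A. The Impact of the Privacy Level

The best risk of a collaborative model is $R\nu/\sqrt M$. It beats the purely local model exactly when $\nu\lesssim\zeta\sqrt M$. No mixture of the two models improves on the order of the better one. A similar phenomenon is known for private learning with public data [24].

When collaboration helps, the best risk is reached with

$$\frac TM\asymp\max\Big\{1,\ \frac{\zeta\epsilon m}{L\sqrt d}\Big\}$$

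updates per node, and fewer do not suffice. This makes precise the intuition of [1] that stronger privacy favors Local actions. However, the required number never falls below order one per node.

### B. The Impact of the Network Size

The number of updates per node above does not depend on $M$. More generally, for $C\nu/\sqrt M\le\alpha\le c\zeta$, the least budget that gives excess risk $\alpha R$ is

$$T\asymp\min\Big\{\frac{\zeta^2}{\alpha^2},\ \frac{\zeta\sqrt M}{\alpha}\Big\}+\frac{\nu^2}{\alpha^2}.$$

For $T\le M$, the minimax risk does not depend on $M$ at all. One might hope that a large pool of listening nodes, of which only the most informative speak, would be worth more than $T$ nodes chosen at random. In the worst case it is not.

## VI. Conclusions and Future Works

The minimax excess empirical risk of decentralized private learning has been determined as a function of the number of global updates, for convex and strongly convex losses. A data-independent schedule attains it. This is a worst-case statement, so it is consistent with the gains that [1] observes on particular datasets.

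Three questions remain. The privacy terms of the two bounds differ by $\sqrt{\ln(1/\delta)}$. The lower bound needs high dimension, and controllers may be more useful when $d$ is small or only a few nodes are atypical. Finally, we have assumed that local minimization and sampling are exact, and have not optimized their computational cost.

## Appendix A: Proof of Theorem 2

**Noise.** At any call to Update, the counter $r$ is at most $k+1$ plus the number of earlier random draws of that node. The latter is binomial with mean at most $k+1$. Hence $\mathbb E(\bar k+r)^2\le27\bar k^2$, and every noise vector has expected squared norm at most $V=27\bar k\nu^2$.

**One step.** Let $\theta\in(0,1]$ and $\theta\eta\le\lambda/8$. Consider

$$y=\theta z+(1-\theta)x,\qquad z^+=z-\eta(\nabla G(y)+e),\qquad y^+=\theta z^++(1-\theta)x.$$

Put $D=G(x)-G(y)-\langle\nabla G(y),x-y\rangle\ge0$. Smoothness gives

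$$G(y^+)\le G(y)+\theta\langle\nabla G(y),z^+-z\rangle+\frac{\theta^2}{2\lambda}\|z^+-z\|^2.$$

The update rule gives

$$\begin{aligned}\langle\nabla G(y),z^+-z\rangle={}&\langle\nabla G(y),w^*-z\rangle-\langle e,z^+-z\rangle-\langle e,z-w^*\rangle\\&+\frac{\|z-w^*\|^2-\|z^+-w^*\|^2-\|z^+-z\|^2}{2\eta}.\end{aligned}$$

Since $\theta(w^*-z)=\theta(w^*-y)+(1-\theta)(x-y)$, convexity gives

$$G(y)+\theta\langle\nabla G(y),w^*-z\rangle\le\theta G(w^*)+(1-\theta)(G(x)-D).$$

Combining these with $-\langle e,z^+-z\rangle\le\eta\|e\|^2+\|z^+-z\|^2/(4\eta)$ yields

$$\begin{aligned}G(y^+)-G(w^*)\le{}&(1-\theta)\big(G(x)-G(w^*)-D\big)+\theta\eta\|e\|^2-\theta\langle e,z-w^*\rangle\\&+\frac\theta{2\eta}\big(\|z-w^*\|^2-\|z^+-w^*\|^2\big).\end{aligned}\tag{2}$$

In steps 1 and 2 of the algorithm, $e$ has mean zero given the past. In particular, the reused noise in the $h_i$ causes no bias, because $\bar h-h_i$ averages to zero over $i$. The inner product in (2) therefore vanishes in expectation. Let $\Delta_s=\mathbb EG(x_s)-G(w^*)$ and $r_0=\|w_0-w^*\|^2$.

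**Step 1.** Here $\theta=1$, and Lemma 1 gives $\mathbb E\|e\|^2\le\zeta^2+V$. Averaging (2) and using convexity,

$$\Delta_0\le\frac{4r_0}{\lambda K_0}+\frac\lambda8(\zeta^2+V).$$

**Step 2.** Convexity and smoothness of the $G_i$ imply $\frac1M\sum_i\|\nabla G_i(y)-\nabla G_i(x)\|^2\le2D/\lambda$. Thus $\mathbb E\|e\|^2\le4\mathbb ED/\lambda+3V$. Since $\theta_s\le1/2$ and $\theta_s\eta_s\le\lambda/8$, the terms in $D$ have a nonpositive sum.

Let $r_s=\mathbb E\|z-w^*\|^2$ at the end of iteration $s$. Averaging (2) over that iteration gives

$$\Delta_s\le(1-\theta_s)\Delta_{s-1}+\frac{\theta_s(r_{s-1}-r_s)}{2\eta_sM}+\frac38\lambda V.$$

After multiplication by $(s+2)(s+3)$, this telescopes to

$$\Delta_k\le\frac{6\Delta_0+16r_0/(\lambda M)}{(k+2)(k+3)}+\frac38k\lambda V.\tag{3}$$

**Step 3.** Let $q(w)=\|w-x_k\|^2/(2\lambda)$, $\phi=F_1+q$, and $\Gamma=(F+q)(\hat w)-\min(F+q)$. By strong convexity, $\hat w$ is within $\sqrt{2\lambda\Gamma}$ of the minimizer of $F+q$. Hence

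$$\Gamma\le\phi(\hat w)-\min\phi+\zeta\sqrt{2\lambda\Gamma}\le\phi(\hat w)-\min\phi+\Gamma/2+\lambda\zeta^2.$$

Lemma 3 then gives

$$\mathbb E\Gamma\le2\lambda(\zeta^2+\nu^2).\tag{4}$$

By Lemma 1, $F(\hat w)\le F^\lambda(x_k)+\Gamma\le G(x_k)+\lambda\zeta^2/2+\Gamma$. Also $G(w^*)\le F(w^*)$ and $K_0\ge K/2$. With (3) and (4), we obtain

$$\mathbb EF(\hat w)-F(w^*)\le C\Big(\frac{r_0}{\lambda K\bar k^2}+\lambda(\zeta^2+\bar k^2\nu^2)\Big).$$

Substituting $\lambda=\Lambda/(K\bar k^2)$ and using $\bar k\ge T/(8K)$ proves (1). ∎

## Appendix B: Proof of Theorem 3

We use doubling restarts as in [25]. Let $J=\lfloor\log_2T\rfloor-1$. Stage $j=0,\dots,J$ has budget $2^j$ and noise parameter $\sigma_j^2=2^{J-j+1}\sigma^2$. The budgets sum to at most $T$. Since $\sum_j\sigma_j^{-2}\le\sigma^{-2}$, privacy follows as in Theorem 1. Let $\Phi_j$ be the value of $\Phi$ for budget $2^j$ and noise $\sigma_j$. Since $2^J>T/4$, we have $\Phi_j^2\le C4^{J-j}\Phi^2$.

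Let $E_j$ be the excess risk after stage $j$. In stage 0, node 1 publishes one draw from Lemma 3 with $\phi=F_1$ and $\lambda=1/\gamma$. The derivation of (4), with $q=0$, gives $E_0\le2\Phi_0^2/\gamma$.

Stage $j\ge1$ runs Algorithm 1 from the previous output, whose expected squared distance to $w^*$ is at most $2E_{j-1}/\gamma$. Taking $\Lambda$ to be a large constant times $1/\gamma$ in (1) gives $E_j\le E_{j-1}/8+C\Phi_j^2/\gamma$. Therefore

$$E_J\le\frac C\gamma\sum_{j=0}^J8^{-(J-j)}4^{J-j}\Phi^2=O(\Phi^2/\gamma).\qquad∎$$

## Appendix C: Proof of Lemma 5

We construct a random dataset and bound the excess risk averaged over it.

### 1) The dataset

Let $I=\min\{T,\lfloor M/2\rfloor\}$, so that $K/3\le I\le K$. Form $I$ pairs $(\mathcal A,\mathcal B)$ of disjoint groups, with $\lfloor M/(2I)\rfloor$ nodes in each group. Place node 1 in a group $\mathcal B$. Every group holds the same number $g$ of samples, where $n/(4I)\le g\le n/2$. Any remaining nodes hold zero losses.

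Let $J$ be the smallest odd integer with $J-1\ge16T/I$, so that $17\le J\le19T/I$. Set

$$p=\frac1{16Jg},\qquad Q=\Big\lceil\frac{2g^2}{p^2}\big(\epsilon+\ln(64g)\big)\Big\rceil,\qquad\kappa=\frac1{64Q},\qquad N=64Q^2,$$

$$\rho=\frac1{8J},\qquad b=\frac R{2\sqrt{I(J+1)}}.$$

Fix unit vectors $c_1,\dots,c_N\in\mathbb R^D$ with $|\langle c_v,c_{v'}\rangle|\le\rho$ for $v\ne v'$. By Hoeffding's inequality for random sign vectors, they exist for $D=\lceil4\rho^{-2}\ln N\rceil$. Give each pair its own blocks of coordinates $w_0,\dots,w_J\in\mathbb R^D$. This uses $I(J+1)D\le d$ coordinates.

The following objects are drawn independently for each pair. An *entry* is an element $e=(j,v)\in[J]\times[N]$. It belongs to $\mathcal A$ if $j$ is odd and to $\mathcal B$ if $j$ is even. Each entry receives, independently,

- a uniform *pointer* $\pi_e\in[N]$;
- a *type* $\tau_e\in\{0,\dots,g\}$, where type $l$ has probability $p_l=p$ for $l<g$, and $p_g=1-gp$.

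The constraint of the entry $e=(j,v)$ is

$$\langle c_v,w_{j-1}\rangle-\langle c_{\pi_e},w_j\rangle\le2\rho b.\tag{5}$$

The $l$-th sample of a group, $1\le l\le g$, has loss $\frac\zeta2\operatorname{dist}(w,\mathcal C_l)$. Here $\mathcal C_l\subset\mathbb R^d$ is the convex set defined by the constraints of the group's entries with $\tau_e\ge l$, together with one fixed constraint. The fixed constraint is $\|w_J\|\le b$ for $\mathcal A$ and $\langle c_1,w_0\rangle\ge b$ for $\mathcal B$. All losses are convex and $\zeta/2$-Lipschitz, so the heterogeneity is at most $\zeta$. An entry of type 0 appears in no sample.

Define the *path* of the pair by $u_0=1$, $e_j=(j,u_{j-1})$ and $u_j=\pi_{e_j}$. Consider the point with $w_j=bc_{u_j}$ in every pair and zeros elsewhere. It has norm $R/2$. The left side of (5) at this point is $0$ for path entries and at most $2\rho b$ for all other entries. Hence it satisfies every constraint, and $F(w^*)=0$.

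### 2) A private transcript exposes few entries

Fix a group $\mathcal G$. Let $\pi^{\mathcal G}$ be its pointers. Let $Z_{\mathcal G}$ consist of $\Pi_0$ and all pointers, types and coins outside $\mathcal G$. For an entry $e$ of $\mathcal G$, put $q_e(0)=p$ and

$$q_e(t)=\Pr[\tau_e=0\mid\pi^{\mathcal G},\Pi_{t-1},Y_{\mathcal G,t}].$$

Fix measurable versions of these functions, so that they can be evaluated on any transcript. By Lemma 4, almost surely

$$q_e(t)=\Pr[\tau_e=0\mid\pi^{\mathcal G},Z_{\mathcal G},\Pi_t].\tag{6}$$

Call $e$ *exposed by time $t$* if $q_e(s)\le\kappa$ for some $s\le t$. Since $\kappa<p$, nothing is exposed at time 0. Order the exposed entries by their time of exposure, breaking ties in a fixed way.

**Claim 1.** With probability at least $1-3/64$, fewer than $Q$ entries of $\mathcal G$ are exposed by time $H$.

*Proof.* Let $E$ be the set of the first $Q$ exposed entries, or the empty set if there are fewer than $Q$. It is a function of $(\pi^{\mathcal G},\Pi_H)$.

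Consider the event that $e$ is the $r$-th exposed entry and is first exposed at time $t$. It is determined by $(\pi^{\mathcal G},\Pi_t)$, and $q_e(t)\le\kappa$ on it. By (6), the $r$-th exposed entry exists and has type 0 with probability at most $\kappa$. Thus $E$ contains an entry of type 0 with probability at most $Q\kappa=1/64$.

Let $n_l$ be the number of entries of type $l$ in $E$, and put $W_l=n_l/p_l-n_{l-1}/p_{l-1}$. If $|E|=Q$, then $n_l/p_l\ge Q$ for some $l$. If also $n_0=0$, then $W_l\ge Q/g$ for some $l\in[g]$.

Fix $l$. Run the protocol with the $l$-th sample of $\mathcal G$ replaced by the zero loss, and compute $E$ by the same function. The modified dataset does not distinguish type $l-1$ from type $l$. Condition on everything except this distinction. Then $E$ is fixed, and $W_l$ is a sum of at most $Q$ independent mean-zero variables in $[-1/p,1/p]$. Hoeffding's inequality gives $\Pr[W_l\ge Q/g]\le\exp(-Qp^2/(2g^2))$ in the modified run.

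For fixed pointers and types, $\{W_l\ge Q/g\}$ is an event about the transcript, and the two datasets differ in one sample. By privacy, in the original run

$$\Pr[W_l\ge Q/g]\le e^\epsilon\exp\Big(-\frac{Qp^2}{2g^2}\Big)+\delta\le\frac2{64g}.$$

A union bound over $l$ completes the proof. ∎

### 3) An unexposed pointer cannot be guessed

**Claim 2.** Let $\mathcal G$ be the group that owns $e_j$. Let $t^*\le H$ be a stopping time of the transcript, and let $\mathcal L\subset[N]$ be a function of $(\Pi_{t^*},Z_{\mathcal G})$ with $|\mathcal L|\le Q$. Then

$$\Pr[e_j\text{ is not exposed by time }t^*,\ u_j\in\mathcal L]\le p.$$

*Proof.* For fixed $e$ and $t$, the event $B=\{e_j=e,\ t^*=t,\ \pi_e\in\mathcal L\}$ is determined by $(\pi^{\mathcal G},Z_{\mathcal G},\Pi_t)$. By (6),

$$\Pr[B,\ q_e(t)>\kappa]\le\kappa^{-1}\Pr[B,\ \tau_e=0].$$

Summing over $t$ and $e$ bounds the probability in the claim by

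$$\kappa^{-1}\sum_e\Pr[e_j=e,\ \tau_e=0,\ \pi_e\in\mathcal L].$$

The event $\{e_j=e\}$ depends only on pointers of entries $(j',v)$ with $j'<j$. When $\tau_e=0$, no sample depends on $\pi_e$. Given these two events, $\pi_e$ is therefore uniform and independent of $\mathcal L$. The bound is at most $\kappa^{-1}pQ/N=p$. ∎

### 4) Each update advances the path by at most one step

Fix a pair. Call a slot *active* if some node of the pair takes the Global action in it. Let $t_0=0$, and let $t_j$ be the $j$-th active slot, or $H$ if there are fewer than $j$. Let $U_j$ be the event that $e_j$ is not exposed by time $t_{j-1}$. The event $U_1$ always holds. Let $\mathsf{Few}$ be the event that each of the two groups has fewer than $Q$ exposed entries at time $H$.

**Claim 3.** For $1\le j<J$, $\Pr[U_j\cap U_{j+1}^c\cap\mathsf{Few}]\le p$.

*Proof.* Let $\mathcal G$ own $e_j$, and let $\mathcal G'$ be the other group of the pair, which owns $e_{j+1}=(j+1,u_j)$. Continue the protocol from $\Pi_{t_{j-1}}$ with all nodes of $\mathcal G$ forced to stay silent. Let $\mathcal L$ be the set of $v$ such that $(j+1,v)$ is among the first $Q$ exposed entries of $\mathcal G'$ on this fictitious transcript, taking all exposed entries if there are fewer. Then $\mathcal L$ is a function of $(\Pi_{t_{j-1}},Z_{\mathcal G})$.

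In the true run, $\mathcal G$ is silent strictly between $t_{j-1}$ and $t_j$. The two runs therefore have the same $(\Pi_{t-1},Y_{\mathcal G',t})$ for all $t\le t_j$. So they expose the same entries of $\mathcal G'$ up to time $t_j$. On $U_{j+1}^c\cap\mathsf{Few}$, these entries include $e_{j+1}$ and number fewer than $Q$, which gives $u_j\in\mathcal L$. Now apply Claim 2 with $t^*=t_{j-1}$. ∎

### 5) The risk

Let $\mathcal L=\{v:\langle c_v,\hat w_J\rangle>b/2\}$ if $\|\hat w_J\|\le2b$, and let $\mathcal L$ be empty otherwise. If $|\mathcal L|=s>0$, summing over $\mathcal L$ gives $sb/2<2b\sqrt{s+s^2\rho}$. Since $\rho\le1/32$, this forces $s<32\le Q$.

As $J$ is odd, $e_J$ belongs to $\mathcal A$. Node 1 is not in $\mathcal A$, so $\mathcal L$ is a function of $(\Pi_H,Z_{\mathcal A})$, and Claim 2 applies with $t^*=H$.

Call the pair *unsolved* if $u_J\notin\mathcal L$ and all path entries have type $g$. If the pair has at most $J-2$ active slots, then $t_{J-1}=H$. So the pair is unsolved unless one of the following events occurs.

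- The pair has at least $J-1$ active slots. By Markov's inequality and the budget, the probability of this, averaged over the pairs, is at most $T/(I(J-1))\le1/16$.
- $\mathsf{Few}$ fails. By Claim 1, this has probability at most $6/64$.
- $\mathsf{Few}$ holds and $U_J$ fails, or $e_J$ is unexposed at time $H$ and $u_J\in\mathcal L$. By Claims 2 and 3, this has probability at most $Jp\le1/16$.
- Some path entry has type less than $g$. This has probability at most $Jgp=1/16$.

The expected number of unsolved pairs is thus at least $I/2$.

Consider an unsolved pair. If $\|\hat w_J\|>2b$, then $\hat w$ is at distance at least $b$ from every set $\mathcal C_l$ of $\mathcal A$. Otherwise, put $x_j=\langle c_{u_j},\hat w_j\rangle$, so that $x_J\le b/2$. The violations $a_0=(b-x_0)_+$ and $a_j=(x_{j-1}-x_j-2\rho b)_+$ satisfy

$$\sum_{j=0}^Ja_j\ge b-\frac b2-2J\rho b=\frac b4.$$

Hence the sum of $a_j^2$ over the even indices, or over the odd indices, is at least $b^2/(32(J+1))$. The constraints of one parity appear in every sample of one group. They involve disjoint blocks, so their normals are orthogonal, with norms at most $\sqrt2$. By Bessel's inequality, every set $\mathcal C_l$ of that group is at distance at least $b/(8\sqrt{J+1})$ from $\hat w$.

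In both cases, $g$ samples have loss at least $\zeta b/(16\sqrt{J+1})$. All losses are nonnegative, so

$$\mathbb EF(\hat w)\ge\frac I2\cdot\frac gn\cdot\frac{\zeta b}{16\sqrt{J+1}}\ge\frac{\zeta R}{256(J+1)\sqrt I}\ge c\,\frac{\zeta R\sqrt K}T.\qquad∎$$

## Appendix D: Proof of Lemma 6

**The dataset.** Set

$$m'=\Big\lceil\frac1{100}\min\Big\{m,\frac{\sqrt d}{\epsilon\sqrt K}\Big\}\Big\rceil,\qquad\beta=\frac12\min\Big\{L,\frac{\zeta m}{m'}\Big\}.$$

Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, each node $i\ge2$ receives $m'$ independent vectors $z\in\{\pm1\}^d$ with independent coordinates and mean $\theta$. Each vector defines the loss $-\beta\langle z,w\rangle/\sqrt d$. All other samples, including those of node 1, are zero losses. Every $F_i$ is $\zeta/2$-Lipschitz, so the heterogeneity is at most $\zeta$.

Let $\bar z$ be the average of all the vectors, and write $\hat w=Ry/2$ with $\|y\|\le1$. Then

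$$F(\hat w)-F(w^*)\ge\frac{\beta Rm'}{4m\sqrt d}\big(\|\bar z\|-\langle\bar z,y\rangle\big).\tag{7}$$

Moreover, $\mathbb E\|\bar z\|\ge\mathbb E\|\theta\|\ge\sqrt d/2$. By the choice of $m'$ and $\beta$, it suffices to show that $\mathbb E\langle\bar z,y\rangle\le\sqrt d/4$.

**Splitting over the nodes.** For $i\ge2$, let $V_i$ be the sum of $z-\theta$ over the vectors of node $i$. Differentiating the likelihood gives, for each coordinate $l$,

$$\mathbb E\Big[y_l\sum_iV_{i,l}\,\Big|\,\theta\Big]=(1-\theta_l^2)\frac{\partial}{\partial\theta_l}\mathbb E[y_l\mid\theta].$$

Integration by parts yields $\mathbb E\langle y,\sum_iV_i\rangle=2\mathbb E\langle y,\theta\rangle$.

Put $\hat V_i=\mathbb E[V_i\mid\Pi_H,\theta]$ and $s_i^2=\mathbb E\|\hat V_i\|^2$. Let $Z_i$ consist of $\Pi_0$ and the samples and coins of all nodes other than $i$. Lemma 4, applied given $\theta$, shows that $\hat V_i=\mathbb E[V_i\mid\Pi_H,\theta,Z_i]$. It follows that $\mathbb E\langle y,V_i\rangle=\mathbb E\langle y,\hat V_i\rangle$, and that $\mathbb E\langle\hat V_i,\hat V_j\rangle=\mathbb E\langle V_i,V_j\rangle=0$ for $i\neq j$. Since $\bar z=\theta+\sum_iV_i/((M-1)m')$, we obtain

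$$\mathbb E\langle\bar z,y\rangle\le\frac32\Big(\sum_is_i^2\Big)^{1/2}.\tag{8}$$

**Silence.** Let $B_i$ be the event that node $i$ takes the Global action at least once, and let $q_i=\Pr[B_i]$. The budget gives $\sum_iq_i\le K$.

Condition on $(\theta,Z_i)$. Outside $B_i$ the transcript is determined, so $\hat V_i$ takes a single value there. The conditional mean of $\hat V_i$ is zero. Therefore

$$\mathbb E\big[\|\hat V_i\|\mathbf 1_{B_i^c}\mid\theta,Z_i\big]=\big\|\mathbb E[\hat V_i\mathbf 1_{B_i}\mid\theta,Z_i]\big\|.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\|\hat V_i\|\le2\,\mathbb E\big[\|\hat V_i\|\mathbf 1_{B_i}\big]\le2\sqrt{q_i}\,s_i.\tag{9}$$

**Privacy.** Regard $\hat V_i$ as a fixed function of the transcript and $\theta$, with norm at most $2m'\sqrt d$. Fix one vector $z$ of node $i$. Let $\Pi'$ be the transcript obtained when $z$ is replaced by a copy drawn independently given $\theta$. Put

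$$X=\langle\hat V_i(\Pi_H,\theta),z-\theta\rangle,\qquad X'=\langle\hat V_i(\Pi',\theta),z-\theta\rangle.$$

Both are bounded in absolute value by $4m'd$. Given $\theta$, the vector $z$ is independent of $\Pi'$. Hence $\mathbb EX'=0$ and $\mathbb E|X'|\le\mathbb E\|\hat V_i\|$. Integrating the privacy inequality over level sets gives

$$\mathbb EX_+\le e^\epsilon\mathbb EX'_++4\delta m'd,\qquad\mathbb EX_-\ge e^{-\epsilon}\mathbb EX'_--4\delta m'd.$$

Thus $\mathbb EX\le\sinh(\epsilon)\,\mathbb E\|\hat V_i\|+8\delta m'd$.

Sum this over the $m'$ vectors of node $i$. The left side becomes $\mathbb E\langle\hat V_i,V_i\rangle=s_i^2$. Using (9) and $\sinh\epsilon\le1.2\epsilon$, we get $s_i^2\le2.4\,\epsilon m'\sqrt{q_i}\,s_i+8\delta m'^2d$. This implies $s_i^2\le6\epsilon^2m'^2q_i+16\delta m'^2d$, and so

$$\sum_is_i^2\le6\epsilon^2m'^2K+16\delta Mm'^2d.$$

The assumptions give $\epsilon m'\sqrt K\le\sqrt d/50$ and $\delta Mm'^2\le2\cdot10^{-4}+2/n\le4\cdot10^{-4}$. Hence $\sum_is_i^2\le d/36$, and (8) gives $\mathbb E\langle\bar z,y\rangle\le\sqrt d/4$. With (7), this proves the lemma. ∎
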